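# ON THE SPEED OF METROPOLIS RELAXATION WITH CONVEX CONSTRAINTS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-site Metropolis chains with energy $U+\theta V$ on a finite product space $S^N$. The penalty $V$ is a convex function of an additive statistic in $\mathbb R^m$ that moves by at most one unit at each step. The energy $U$ consists of arbitrary external fields and a pair interaction satisfying a high-temperature spectral condition. For a 1-Lipschitz penalty, such as the Euclidean distance to an arbitrary convex set, we prove that the relaxation time is polynomial in $N$ for every fixed $\theta$, uniformly in $m$. For the squared distance and $\theta$ below a universal constant, we show that the worst-case relaxation time is of order $N\exp(\Theta(N\theta^2))$. Under a Slater-type condition, a finite $\theta$ suffices to sample with the constraints satisfied exactly. In particular, consider $m$ linear inequalities in $N$ binary variables, with coefficients in $[-1,1]$, that have a fractional solution with slack $\gamma N\geqslant\sqrt{2N\ln 2m}$. Their solutions can be sampled almost uniformly in $N^{O(1+\gamma^{-2}\ln(m+2))}$ steps. The proofs rest on a discrete form of Prékopa's theorem whose error, for Lipschitz penalties, depends on neither $N$ nor $m$.

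*AMS subject classification:* primary 60J10, 65C05; secondary 60E15. *Keywords:* Metropolis dynamics, constrained simulation, convex penalties, spectral gap, log-concavity.

## 1 Introduction

Let $S$ be a finite set with at least two elements, let $N\geqslant2$, and put $\Omega=S^N$. Given maps $a_1,\dots,a_N:S\to\mathbb R^m$ and a closed convex set $K\subset\mathbb R^m$, define

$$A(x):=\sum_{i=1}^N a_i(x_i),\qquad \widetilde\Omega:=\{x\in\Omega: A(x)\in K\}.$$

Systems of linear inequalities in discrete variables are of this form, and so are bounds on the residual of a linear inverse problem. We are interested in the cost of the following task when $N$ and $m$ are both large.

**Problem** (sampling with constraints): Given $U:\Omega\to\mathbb R$, draw a configuration from $\widetilde\pi\propto \mathbf 1_{\widetilde\Omega}\,e^{-U}$.

The penalty method replaces the constraint by a function $V=v\circ A$, where $v$ vanishes on $K$ and is positive elsewhere. Let $q$ be the communication kernel that picks a site uniformly and proposes a uniform element of $S$ for it. For $\theta>0$, set $W_\theta=U+\theta V$ and

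$$P_\theta(x,y)=q(x,y)\exp\big(-(W_\theta(y)-W_\theta(x))^+\big),\qquad y\ne x .$$

The equilibrium distribution is $\pi_\theta\propto e^{-W_\theta}$, and its conditional law on $\widetilde\Omega$ is $\widetilde\pi$. We also write $\pi_0\propto e^{-U}$. The relaxation time is $\tau_\theta:=(1-\lambda_2)^{-1}$, where $\lambda_2$ is the second largest eigenvalue of $P_\theta$.

Improving on Yao (2000), Robini *et al.* (2002) proved that the chain with weights $\theta_n=\zeta\ln(n+1)$ converges to $\widetilde\pi$ when $\zeta h_V<1$, where $h_V$ is the critical height of the penalty landscape. They use a bound of the form $\tau_\theta\leqslant Ce^{\theta h_V}$, which is suited to a fixed state space and $\theta\to\infty$. On a product space, however, $C$ involves a path count that is exponential in $N$, and $h_V$ may grow with $N$ as well. Their theory therefore leaves open whether the method is efficient on large problems. We show that convexity gives a positive answer.

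Fix $p\in[2,\infty)$. We write $\|\cdot\|$ for the $\ell^p$ norm and $|\cdot|$ for the Euclidean norm. For an additive function $f(x)=\sum_if_i(x_i)$, put $[f]^2:=\frac14\sum_i(\max f_i-\min f_i)^2$. The following assumptions hold throughout.

**(A.1)** The function $v:\mathbb R^m\to\mathbb R$ is convex, and $\|a_i(s)-a_i(s')\|\leqslant1$ for all $i,s,s'$.

**(A.2)** We have $U(x)=\sum_iu_i(x_i)-\frac12|B(x)|^2$, where the $u_i$ are arbitrary and $B(x)=\sum_iB_i(x_i)$ takes values in some $\mathbb R^l$. There is $\kappa\in[0,1)$ such that $[\langle z,B\rangle]^2\leqslant\kappa|z|^2$ for all $z\in\mathbb R^l$.

For $S=\{\pm1\}$, (A.2) covers every Ising energy $-\frac12\langle x,Jx\rangle-\langle h,x\rangle$ with $0\preceq J\preceq\kappa I$. This is the spectral condition of Bauerschmidt and Bodineau (2019) and Eldan *et al.* (2022). We treat two kinds of penalties and attach a parameter $\delta$ to each.

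**(L)** The function $v$ is 1-Lipschitz for $\|\cdot\|$. We set $\delta:=\theta\sqrt{p-1}$.

**(S)** The function $v$ is differentiable, and $v(y+d)\leqslant v(y)+\langle\nabla v(y),d\rangle+\|d\|^2$ for all $y,d$. We set $\delta:=\frac12\theta\sqrt N$.

The distance to $K$ satisfies (L). When $p=2$, its square satisfies (S). The letter $c$ denotes positive universal constants that may change from line to line. Our main result, Theorem 3.1, is that under (L)

$$\tau_\theta\leqslant\frac{c|S|}{1-\kappa}\exp\Big(\frac{c\delta^2}{1-\kappa}\Big)\,N^{1+c(\delta^{2/3}+\delta^2)}.\tag{1.1}$$

This bound does not involve the dimension $m$, the shape of $K$, the external fields or the critical height. Under (S), and for $\theta$ below a universal constant, the same theorem gives

$$\tau_\theta\leqslant\frac{c|S|}{1-\kappa}\,N\exp\Big(\frac{cN\theta^2}{1-\kappa}\Big).\tag{1.2}$$

For $|S|=2$ and $U=0$, Theorem 3.2 shows that (1.2) is sharp up to the constants. Under (L) it gives an example with $\tau_\theta\geqslant cNe^{c\theta^2}$ for $\theta\leqslant4\sqrt N$. We do not know whether the exponent of $N$ in (1.1) must depend on $\theta$.

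We then return to the hard constraint. Under a Slater-type condition, Theorem 4.1 gives a finite weight at which $\pi_\theta(\widetilde\Omega)$ is bounded below independently of $N$ and $m$. The Problem is then solved in polynomially many steps whenever the Slater constant, $p$, $\kappa$ and $|S|$ are fixed and the starting point has $\pi_0$-probability at least $e^{-\mathrm{poly}(N)}$.

The closest earlier results concern either few constraints or quadratic energies. Morris and Sinclair (2004) proved polynomial mixing for a fixed number of knapsack constraints, and Dyer (2003) sampled the solutions of $m$ such constraints in time $N^{O(m)}$. They need no slack and no upper bound on the coefficients. Our Corollary 4.2 needs both, but it allows coefficients of either sign and reduces the exponent from order $m$ to order $\ln m$. For Ising models, Anari *et al.* (2024b) treated a quadratic penalty on the magnetization. Mikulincer and Sohn (2025) obtained optimal mixing for a quadratic penalty on one bounded linear statistic, with weight up to $N^{-\epsilon}$; in that case their range is wider than that of (1.2). Guo *et al.* (2026) gave a one-sided spectral criterion for general Ising interactions.

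For non-quadratic energies, the criteria of Anari *et al.* (2024a) and of Chen and Wang (2026) are pointwise conditions on discrete second derivatives. Convexity does not control these well. For $V(x)=|x|$ on $\{0,1\}^N$, all mixed second differences at the origin equal $\sqrt2-2$, so their matrix has a negative eigenvalue of order $N$. Eldan and Shamir (2022) proved concentration under a different notion of log-concavity on the cube. We know of no earlier polynomial bound covering general convex Lipschitz penalties in unbounded dimension.

Section 2 proves a tangent inequality for the free energy and deduces approximate versions of the theorems of Prékopa and of Brascamp and Lieb. Section 3 turns these into eigenvalue bounds. Section 4 deals with the hard constraint.

## 2 General results

In this section $N=1$ is allowed. Let $\mu=\bigotimes_i\mu_i$ be a product probability that charges every point, put $\varphi:=\theta v$, and let $\nu\propto\mu\,e^{-\varphi\circ A}$. For additive $f$ and $t\in\mathbb R^m$, define

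$$\Psi(f,t):=\ln\sum_{x\in\Omega}\mu(x)\exp\big(f(x)-\varphi(A(x)+t)\big).$$

We shall use the sharp convexity and smoothness of the $\ell^r$ norms (Ball *et al.* (1994)). With $Q_r:=\|\cdot\|_r^2$, we have

$$Q_r(y+d)\geqslant Q_r(y)+\langle\nabla Q_r(y),d\rangle+(r-1)Q_r(d)\qquad\text{if }1<r\leqslant2,\tag{2.1}$$

and the reverse inequality holds if $2\leqslant r<\infty$.

### 2.1 A tangent inequality

**Theorem 2.1** *Assume* (L) *or* (S). *There exist a probability $\nu^*$ on $\Omega$ and a vector $M_0\in\mathbb R^m$ such that, for every additive $f$ and every $t\in\mathbb R^m$,*

$$\Psi(f,t)\leqslant\Psi(0,0)+\nu^*(f)-\langle M_0,t\rangle+\tfrac12\big(\delta+[f]\big)^2.\tag{2.2}$$

The site-by-site coupling below and the estimate (2.3) are those used by Marton (1996) to prove Talagrand's convex distance inequality. Gozlan *et al.* (2014) used similar couplings for discrete displacement convexity. The proof also follows the spirit of the stochastic control approach to Gaussian inequalities of Borell (2000) and Lehec (2013). The new step is the choice of $\nu^*$ under (L). We expand around a fixed point, which in general differs from $\nu$, and this turns all the errors into increments of one bounded martingale.

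*Proof.* For each $x$, fix a subgradient $w(x)$ of $\varphi$ at $A(x)$. Let $\nu^*$ be a strictly positive probability, to be chosen later independently of $f$ and $t$. Write $\mathrm{KL}$ for relative entropy. The Gibbs variational principle provides a strictly positive $\rho$ with

$$\Psi(f,t)=\rho(f)-\rho\big(\varphi(A+t)\big)-\mathrm{KL}(\rho|\mu),$$

and it also gives $\Psi(0,0)\geqslant-\nu^*(\varphi\circ A)-\mathrm{KL}(\nu^*|\mu)$.

*Step 1: the coupling.* We construct $X\sim\nu^*$ and $X'\sim\rho$ one site at a time. Let $\mathcal F_i:=\sigma(X_{\leqslant i},X'_{\leqslant i})$. Let $\nu_i^*$ be the $\nu^*$-conditional law of site $i$ given $X_{<i}$, and let $\rho_i$ be the $\rho$-conditional law of site $i$ given $X'_{<i}$. Given $\mathcal F_{i-1}$, draw $(X_i,X_i')$ from a maximal coupling of $\nu_i^*$ and $\rho_i$.

The law of $X$ given $\mathcal F_i$ is then $\nu^*(\cdot\,|X_{\leqslant i})$. Hence the martingale $M_i:=\mathrm E[w(X)|\mathcal F_i]$ is a function of $X_{\leqslant i}$ alone, and this function does not depend on $\rho$. Put

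$$D:=\sum_i\mathrm E\,\mathrm{KL}(\rho_i|\nu_i^*),\qquad d_i:=a_i(X_i')-a_i(X_i),\qquad \ell_i:=\ln(\nu_i^*/\mu_i),$$

and

$$\chi_i:=\mathrm P(X_i'\neq X_i\,|\,\mathcal F_{i-1},X_i)=\Big(1-\frac{\rho_i(X_i)}{\nu_i^*(X_i)}\Big)^+.$$

The elementary inequality $u\ln u-u+1\geqslant\frac12((1-u)^+)^2$ and Pinsker's inequality give, respectively,

$$\sum_i\mathrm E\chi_i^2\leqslant2D,\qquad\sum_i\mathrm P(X_i\neq X_i')^2\leqslant D/2.\tag{2.3}$$

*Step 2: comparison of $\rho$ with $\nu^*$.* By (2.3) and the Cauchy–Schwarz inequality,

$$\rho(f)-\nu^*(f)\leqslant[f]\sqrt{2D}.$$

By the chain rule for relative entropy,

$$\mathrm{KL}(\rho|\mu)-\mathrm{KL}(\nu^*|\mu)=D+\sum_i\mathrm E\big[\ell_i(X_i')-\ell_i(X_i)\big].$$

Since $\varphi$ is convex and $d_i$ is $\mathcal F_i$-measurable,

$$\mathrm E\varphi(A(X')+t)-\mathrm E\varphi(A(X))\geqslant\mathrm E\Big\langle w(X),\,t+\sum_id_i\Big\rangle=\langle M_0,t\rangle+\sum_i\mathrm E\langle M_i,d_i\rangle.$$

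Together these yield

$$\Psi(f,t)\leqslant\Psi(0,0)+\nu^*(f)-\langle M_0,t\rangle+[f]\sqrt{2D}-D-R,$$

where $R:=\sum_i\mathrm E\big[\langle M_i,d_i\rangle+\ell_i(X_i')-\ell_i(X_i)\big]$. As $u\sqrt{2D}-D\leqslant u^2/2$, it remains to choose $\nu^*$ so that, for every $\rho$,

$$R\geqslant-\delta\sqrt{2D}.\tag{2.4}$$

*Step 3: the case* (L). Let $p'=p/(p-1)$, so that $\|w(x)\|_{p'}\leqslant\theta$. Consider all families $\xi=(\xi_i(x_{<i}))$, indexed by $1\leqslant i\leqslant N$ and $x_{<i}\in S^{i-1}$, of vectors with $\|\xi_i(x_{<i})\|_{p'}\leqslant\theta$. They form a compact convex set. Each family defines a strictly positive probability $\nu^\xi$ through

$$\nu^\xi(x_i=s\,|\,x_{<i})\ \propto\ \mu_i(s)\exp\big(-\langle\xi_i(x_{<i}),a_i(s)\rangle\big).$$

The map $\xi\mapsto\big(\nu^\xi(w\,|\,x_{<i})\big)$ is continuous and sends this set into itself. By Brouwer's theorem it has a fixed point $\xi$, and we take $\nu^*:=\nu^\xi$.

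With this choice, $\xi_i(X_{<i})=M_{i-1}$, so that $\ell_i(X_i')-\ell_i(X_i)=-\langle M_{i-1},d_i\rangle$. Now $\|d_i\|\leqslant\mathbf 1_{\{X_i\ne X_i'\}}$, and $M_i-M_{i-1}$ is determined by $\mathcal F_{i-1}$ and $X_i$. Therefore

$$R=\sum_i\mathrm E\langle M_i-M_{i-1},d_i\rangle\geqslant-\sum_i\mathrm E\big[\|M_i-M_{i-1}\|_{p'}\,\chi_i\big].$$

Apply (2.1) with $r=p'$, $y=M_{i-1}$ and $d=M_i-M_{i-1}$. Taking expectations and summing over $i$ gives

$$\sum_i\mathrm E\|M_i-M_{i-1}\|_{p'}^2\leqslant(p-1)\,\mathrm E\|M_N\|_{p'}^2\leqslant\delta^2.$$

Then (2.4) follows from (2.3) and the Cauchy–Schwarz inequality.

*Step 4: the case* (S). Here we take $\nu^*:=\nu$. Replacing $X_i$ by $X_i'$ shifts $A(X)$ by $d_i$, so

$$\ell_i(X_i')-\ell_i(X_i)=\ln\mathrm E\big[e^{\varphi(A(X))-\varphi(A(X)+d_i)}\,\big|\,\mathcal F_i\big]\geqslant-\langle M_i,d_i\rangle-\theta\|d_i\|^2,$$

by Jensen's inequality and (S). Hence

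$$R\geqslant-\theta\sum_i\mathrm P(X_i\neq X_i')\geqslant-\theta\sqrt{ND/2}=-\delta\sqrt{2D}.\qquad\square$$

The assumptions are preserved when $\mu$ is tilted by an additive function and $\varphi$ is translated. An inequality of the form (2.2) therefore holds around every base point $(f_0,t_0)$.

### 2.2 Approximate log-concavity

In this subsection, take $\mu\propto\exp(-\sum_iu_i)$ and put

$$G_\alpha(z,t):=\Psi(\langle z,B\rangle,t)-\tfrac\alpha2|z|^2,\qquad z\in\mathbb R^l,\ t\in\mathbb R^m.$$

**Lemma 2.1** *Assume* (L) *or* (S), *and let $\alpha>\kappa$. There is a concave function $H$ such that $G_\alpha\leqslant H\leqslant G_\alpha+\dfrac{\alpha\delta^2}{2(\alpha-\kappa)}$.*

*Proof.* By (A.2) and the Cauchy–Schwarz inequality,

$$\big(\delta+[\langle z-z_0,B\rangle]\big)^2\leqslant\big(\delta+\sqrt\kappa\,|z-z_0|\big)^2\leqslant\frac{\alpha\delta^2}{\alpha-\kappa}+\alpha|z-z_0|^2 .$$

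Moreover, $|z-z_0|^2-|z|^2$ is affine in $z$. Thus Theorem 2.1, applied around $(\langle z_0,B\rangle,t_0)$, gives an affine majorant of $G_\alpha$ that exceeds it by at most $\alpha\delta^2/(2(\alpha-\kappa))$ at $(z_0,t_0)$. Take for $H$ the infimum of all affine majorants of $G_\alpha$. $\square$

The theorem of Prékopa (1973) states that marginals of log-concave functions are log-concave. Here is its counterpart on $\Omega$.

**Theorem 2.2** *Assume* (L) *or* (S), *and let $Z(t):=\pi_0\big(e^{-\theta v(A+t)}\big)$. There is a concave function $h$ on $\mathbb R^m$ such that*

$$\ln Z\leqslant h\leqslant\ln Z+\frac{\delta^2}{2(1-\kappa)}.$$

*Proof.* We have $e^{|B|^2/2}=(2\pi)^{-l/2}\int e^{\langle z,B\rangle-|z|^2/2}\,dz$. Hence $Z(t)=C\int e^{G_1(z,t)}dz$ with $C$ independent of $t$. Let $H$ be given by Lemma 2.1 with $\alpha=1$. The function $h(t):=\ln\big(C\int e^{H(z,t)}dz\big)$ satisfies the stated bounds, and it is concave by Prékopa's theorem. $\square$

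**Note 2.1** Under (L), an error of order $\theta^2$ is unavoidable. Take $S=\{\pm1\}$, $U=0$, $p=2$, $A(x)=x/2$, $v=|\cdot|$ and $\theta=4\sqrt N$. Then $Z(0)=e^{-2N}$, while $Z(\pm\frac12\mathbf 1)\geqslant2^{-N}$. Every concave majorant of $\ln Z$ thus exceeds it at the origin by at least $N=\theta^2/16$.

### 2.3 The variance of additive functions

**Theorem 2.3** *Assume* (L) *or* (S). *There is a universal constant $c_0\geqslant1$ such that, for every additive $f=\sum_if_i$,*

$$\mathrm{Var}_\nu f\leqslant\big(1+\eta(\delta)\big)\sum_i\mathrm{Var}_\nu f_i,\qquad\eta(\delta):=c_0(\delta^{2/3}+\delta^2).$$

*Proof.* We use the classical device of duplicate variables. Let $X,X'$ be independent with law $\nu$, and condition on all the unordered pairs $\{X_i,X_i'\}$. For $i$ in $I:=\{i:X_i\neq X_i'\}$, denote the pair by $\{s_i^+,s_i^-\}$ and define a sign $\epsilon_i$ by $X_i=s_i^{\epsilon_i}$. Then $A(X)=y_0+\bar A(\epsilon)$ and $A(X')=y_0-\bar A(\epsilon)$, where $y_0$ is fixed by the conditioning and

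$$\bar A(\epsilon):=\tfrac12\sum_{i\in I}\epsilon_i\big(a_i(s_i^+)-a_i(s_i^-)\big).$$

The product $\mu(X)\mu(X')$ does not depend on $\epsilon$. The conditional law of $\epsilon$ is therefore proportional to $\exp(-2\theta\,\bar v(\bar A(\epsilon)))$, where $\bar v(y):=\frac12(v(y_0+y)+v(y_0-y))$. This law is symmetric, and it satisfies the assumptions of Theorem 2.1 with parameter at most $2\delta$.

Let $Y=\sum_{i\in I}y_i\epsilon_i$ with $\sum y_i^2=1$, and let $\sigma^2:=\mathrm EY^2$, expectations being conditional for the moment. For $r>0$ we have $[rY]=r$. Apply (2.2) to $f=\pm rY$ with $t=0$ and average the two inequalities. By symmetry and the convexity of $u\mapsto\cosh\sqrt u$,

$$\cosh(r\sigma)\leqslant\mathrm E\cosh(rY)=\mathrm Ee^{rY}\leqslant\exp\big(\tfrac12(r+2\delta)^2\big).$$

If $\delta\geqslant1$, take $r=2\delta$. Then $2\delta\sigma\leqslant8\delta^2+\ln2$, so $\sigma\leqslant5\delta$. If $\delta<1$, take $r=\delta^{1/3}$. From $\cosh u\geqslant1+u^2/2$ and $e^u-1\leqslant ue^u$ we get

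$$\sigma^2\leqslant(1+2\delta^{2/3})^2\exp\big(\tfrac92\delta^{2/3}\big)\leqslant1+c\,\delta^{2/3}.$$

In both cases $\sigma^2\leqslant1+\eta(\delta)$ if $c_0$ is large enough. Finally, $f(X)-f(X')=\sum_{i\in I}\epsilon_i(f_i(s_i^+)-f_i(s_i^-))$. Removing the conditioning, we obtain

$$2\,\mathrm{Var}_\nu f\leqslant(1+\eta(\delta))\sum_i\mathrm E\big(f_i(X_i)-f_i(X_i')\big)^2=2(1+\eta(\delta))\sum_i\mathrm{Var}_\nu f_i.\qquad\square$$

## 3 Eigenvalue bounds for convex penalties

### 3.1 Notation and preliminaries

For a strictly positive probability $\pi$ on $S^k$, let $\mathrm{Var}_iF$ be the conditional variance of $F$ given all sites other than $i$, and set

$$\mathcal D_\pi(F):=\sum_{i=1}^k\pi(\mathrm{Var}_iF).$$

We denote by $C(\pi)$ the least constant such that $\mathrm{Var}_\pi F\leqslant C(\pi)\mathcal D_\pi(F)$ for all $F$. Recall that $\tau_\theta$ is the supremum of $\mathrm{Var}_{\pi_\theta}F/\mathcal E(F)$ over nonconstant $F$, where

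$$\mathcal E(F):=\tfrac12\sum_{x,y}\pi_\theta(x)P_\theta(x,y)\big(F(x)-F(y)\big)^2.$$

**Proposition 3.1** *All eigenvalues of $P_\theta$ are nonnegative, and $N\leqslant\tau_\theta\leqslant N|S|\,C(\pi_\theta)$.*

*Proof.* Write $P_\theta=N^{-1}\sum_iP^{(i)}$, where $P^{(i)}$ updates site $i$. Fix the other sites and let $\omega$ be the conditional law at $i$. Then $\omega(s)P^{(i)}(s,s')\geqslant|S|^{-1}(\omega(s)\wedge\omega(s'))$, with equality for $s\ne s'$. The matrix

$$\omega(s)\wedge\omega(s')=\int_0^1\mathbf 1_{\{u<\omega(s)\}}\mathbf 1_{\{u<\omega(s')\}}\,du$$

is positive semidefinite, and hence so is each $P^{(i)}$. For $F$ depending on one site only, this gives $\mathcal E(F)\leqslant N^{-1}\mathrm{Var}_{\pi_\theta}F$, so $\tau_\theta\geqslant N$. Since $\omega(s)\wedge\omega(s')\geqslant\omega(s)\omega(s')$, we also have $\mathcal E\geqslant(N|S|)^{-1}\mathcal D_{\pi_\theta}$. $\square$

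The usual spectral estimate of the variation distance consequently reads

$$\|P_\theta^n(x,\cdot)-\pi_\theta\|_{\mathrm{Var}}\leqslant\tfrac12\,\pi_\theta(x)^{-1/2}e^{-n/\tau_\theta}.\tag{3.1}$$

### 3.2 Upper bounds on the relaxation time

**Theorem 3.1** *There are universal constants $c>0$ and $\theta_0\in(0,1]$ such that, under* (A.1) *and* (A.2),

(i) *if* (L) *holds, then* (1.1) *holds for every $\theta>0$;*

(ii) *if* (S) *holds, then* (1.2) *holds for every $\theta\in(0,\theta_0]$.*

We split the proof into three lemmata. Fix $S$, $p$, $\theta$ and one of the conditions (L), (S). Let $C_k$ be the supremum of $C(\nu)$ over all measures $\nu\propto\mu\,e^{-\theta v\circ A}$ on $S^k$ that satisfy (A.1) and this condition. Let $\eta_k$ be the value of $\eta(\delta)$ for $k$ sites. Conditioning such a measure on one site gives a measure of the same kind on $S^{k-1}$, and $C_1=1$.

The first lemma is the standard local-to-global recursion; see Carlen *et al.* (2003), Alev and Lau (2020) and Anari *et al.* (2020).

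**Lemma 3.1** *If $k\geqslant2$ and $\eta_k\leqslant(k-1)/2$, then $C_k\leqslant C_{k-1}\exp\big(2\eta_k/(k-1)\big)$.*

*Proof.* Put $f_i:=\nu(F|x_i)$ and $T:=\sum_i\mathrm{Var}_\nu f_i$. Then $T=\mathrm{Cov}_\nu(F,\sum_if_i)$. The Cauchy–Schwarz inequality and Theorem 2.3 give $T\leqslant(1+\eta_k)\mathrm{Var}_\nu F$. Therefore

$$k\,\mathrm{Var}_\nu F=T+\sum_i\nu\big(\mathrm{Var}_\nu(F|x_i)\big)\leqslant(1+\eta_k)\mathrm{Var}_\nu F+(k-1)C_{k-1}\mathcal D_\nu(F).$$

Rearrange and use $(1-u)^{-1}\leqslant e^{2u}$ for $0\leqslant u\leqslant\frac12$. $\square$

When $\theta$ is large, the recursion has to be started by a path argument. We encode paths by complementary configurations, as Morris and Sinclair (2004) do, and we order the sites greedily, as in Behrend (1954).

**Lemma 3.2** *Under* (L), *we have $C_k\leqslant k\,2^k\exp(4\delta\sqrt k+2\delta)$ for all $k\geqslant1$.*

*Proof.* Suppose that $x$ and $x'$ differ at $n\geqslant1$ sites. For these sites, let $d_i:=a_i(x_i')-a_i(x_i)$, and let $\bar d$ be the mean of the $d_i$. The vectors $d_i-\bar d$ have norm at most 2 and sum to zero.

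We order them as follows. If $e_j$ is the sum of the first $j$, the remaining ones sum to $-e_j$. Since $\langle\nabla Q_p(e_j),e_j\rangle\geqslant0$, one of them has a nonpositive inner product with $\nabla Q_p(e_j)$, and we place it next. The reverse form of (2.1) gives $\|e_j\|^2\leqslant4(p-1)k$ for all $j$.

Exchange the coordinates of $x$ and $x'$ in this order, and let $(y^j,\hat y^j)$ be the pair obtained after $j$ exchanges. Then

$$A(y^j)=\big(1-\tfrac jn\big)A(x)+\tfrac jnA(x')+e_j,\qquad A(\hat y^j)=\tfrac jnA(x)+\big(1-\tfrac jn\big)A(x')-e_j .$$

As $v$ is convex and 1-Lipschitz and $\mu(y^j)\mu(\hat y^j)=\mu(x)\mu(x')$, we get

$$\nu(x)\nu(x')\leqslant e^{4\delta\sqrt k}\,\nu(y^j)\nu(\hat y^j).$$

The configurations $y^j$ form a path from $x$ to $x'$ of length at most $k$. A given pair $(y,\hat y)$ arises from at most $2^k$ pairs $(x,x')$. Writing $y^{i,s}$ for $y$ with site $i$ set to $s$, the Cauchy–Schwarz inequality yields

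$$\mathrm{Var}_\nu F\leqslant\frac k2\,2^ke^{4\delta\sqrt k}\sum_i\sum_{y,s}\nu(y)\,\nu(x_i=s)\big(F(y)-F(y^{i,s})\big)^2.$$

Every conditional law at site $i$ lies between $e^{-\theta}\mu_i$ and $e^{\theta}\mu_i$. So the marginal at $i$ is at most $e^{2\theta}\leqslant e^{2\delta}$ times any of these laws, and the double sum is at most $2e^{2\delta}\mathcal D_\nu(F)$. $\square$

The interaction is restored by the Gaussian decomposition of Bauerschmidt and Bodineau (2019).

**Lemma 3.3** *Under* (L) *or* (S), *we have $C(\pi_\theta)\leqslant\dfrac{c}{1-\kappa}\exp\Big(\dfrac{c\delta^2}{1-\kappa}\Big)C_N$.*

*Proof.* With $\mu\propto\exp(-\sum_iu_i)$, consider the law of $(x,z)\in\Omega\times\mathbb R^l$ proportional to

$$\mu(x)\exp\big(\langle z,B(x)\rangle-\tfrac12|z|^2-\theta V(x)\big).$$

Its first marginal is $\pi_\theta$. The conditional law $\nu_z$ of $x$ belongs to the class that defines $C_N$. The second marginal $\varpi$ has density proportional to $\exp\big(G_\alpha(z,0)-\frac{1-\kappa}4|z|^2\big)$, where $\alpha=(1+\kappa)/2$.

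By Lemma 2.1, replacing $G_\alpha$ by the concave function $H$ changes the exponent by a function of oscillation at most $\delta^2/(1-\kappa)$. We use two classical facts. A density $e^{-\psi}$ with $\psi-\frac a2|\cdot|^2$ convex has Poincaré constant at most $1/a$ (Brascamp and Lieb (1976)). Changing $\psi$ by a function of oscillation $\Delta$ multiplies the Poincaré constant by at most $e^\Delta$ (Holley and Stroock (1987)). Hence, with $\bar F(z):=\nu_z(F)$,

$$\mathrm{Var}_\varpi\bar F\leqslant\Gamma\int|\nabla\bar F|^2d\varpi,\qquad\Gamma:=\frac2{1-\kappa}\exp\Big(\frac{\delta^2}{1-\kappa}\Big).$$

For a unit vector $e$, we have $\langle e,\nabla\bar F(z)\rangle=\mathrm{Cov}_{\nu_z}(F,\langle e,B\rangle)$. A variance is at most a quarter of the squared oscillation, so Theorem 2.3 and (A.2) give $\mathrm{Var}_{\nu_z}\langle e,B\rangle\leqslant1+\eta(\delta)$. It follows that $|\nabla\bar F(z)|^2\leqslant(1+\eta(\delta))\mathrm{Var}_{\nu_z}F$, and

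$$\mathrm{Var}_{\pi_\theta}F=\int\mathrm{Var}_{\nu_z}F\,d\varpi+\mathrm{Var}_\varpi\bar F\leqslant\big(1+\Gamma(1+\eta(\delta))\big)\,C_N\int\mathcal D_{\nu_z}(F)\,d\varpi.$$

Conditioning on $z$ in addition to the other sites can only decrease an expected conditional variance. The last integral is therefore at most $\mathcal D_{\pi_\theta}(F)$. $\square$

*Proof of Theorem 3.1.* By Proposition 3.1 and Lemma 3.3, it suffices to bound $C_N$.

(i) Here $\eta_k=\eta:=\eta(\delta)$ for all $k$. Let $k_0:=\lceil2\eta\rceil\wedge N$, so that $k_0\leqslant c(1+\delta^2)$. Lemma 3.2 gives $C_{k_0}\leqslant e^{c(1+\delta^2)}$, and Lemma 3.1 applies for $k_0<k\leqslant N$. Thus

$$C_N\leqslant C_{k_0}\exp\big(2\eta(1+\ln N)\big)\leqslant e^{c(1+\delta^2)}N^{2\eta}.$$

(ii) Here $\eta_k\leqslant c_0\big((k\theta^2)^{1/3}+k\theta^2\big)$. Choose $\theta_0$ so that $c_0(\theta_0^{2/3}+\theta_0^2)\leqslant\frac14$. Then $\eta_k\leqslant k/4\leqslant(k-1)/2$ for all $k\geqslant2$, and Lemma 3.1 gives

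$$\ln C_N\leqslant\sum_{k=2}^N\frac{4\eta_k}k\leqslant c\big((N\theta^2)^{1/3}+N\theta^2\big)\leqslant c(1+N\theta^2).\qquad\square$$

**Note 3.1** The maximum norm is covered by taking $p=2\ln(m+2)$, for which $\|y\|_\infty\leqslant\|y\|_p\leqslant\sqrt e\,\|y\|_\infty$. If (A.1) and (L) hold for $\|\cdot\|_\infty$, then rescaling $A$ and $v$ shows that (1.1) holds with $\delta^2=2e\,\theta^2\ln(m+2)$. This applies to the largest violation among $m$ linear inequalities in $0/1$ variables with coefficients in $[-1,1]$.

### 3.3 Lower bounds on the relaxation time

In this subsection $S=\{\pm1\}$, $U=0$ and $\Sigma(x):=\sum_ix_i$.

**Theorem 3.2** *Let $p=2$, $m=N$ and $A(x)=x/2$. There is a polytope $K\subset\mathbb R^N$, with $\widetilde\Omega=\{\pm\mathbf 1\}$, such that*

(i) *for $v=\mathrm{dist}(\cdot,K)$ and $\theta\leqslant4\sqrt N$, we have $\tau_\theta\geqslant e^{-24}N\exp(\theta^2/96)$;*

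(ii) *for $v=\mathrm{dist}(\cdot,K)^2$ and $\theta\leqslant16$, we have $\tau_\theta\geqslant e^{-24}N\exp(N\theta^2/1536)$.*

Both parts come from one estimate.

**Lemma 3.4** *Suppose that $\pi_\theta\propto\omega(|\Sigma|)$, where $e^{\beta u}\leqslant\omega(u)\leqslant e^{2\beta u}$ on $[0,N]$ and $0<\beta\leqslant1$. Then $\tau_\theta\geqslant e^{-24}Ne^{N\beta^2/6}$.*

*Proof.* If $\beta\sqrt N\leqslant12$, this follows from $\tau_\theta\geqslant N$. Otherwise let $E:=\{|\Sigma|<\sqrt N\}$. The uniform average of $\omega(|\Sigma|)$ is at least $(\cosh\beta)^N\geqslant e^{N\beta^2/3}$. Hence

$$\pi_\theta(E)\leqslant e^{2\beta\sqrt N-N\beta^2/3}\leqslant e^{-N\beta^2/6}\leqslant\tfrac12.$$

Take $F:=(-1)\vee(\Sigma/\sqrt N)\wedge1$. By symmetry, $\mathrm{Var}_{\pi_\theta}F\geqslant\frac12$. A transition that changes $F$ has an endpoint in $E$ and changes $F$ by at most $2/\sqrt N$. Thus $\mathcal E(F)\leqslant4\pi_\theta(E)/N$, and $\tau_\theta\geqslant\frac18Ne^{N\beta^2/6}$. $\square$

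*Proof of Theorem 3.2.* Put $r(x):=\frac12+|\Sigma(x)|/(2N)$, and let $K$ be the convex hull of the points $r(x)x/2$, $x\in\Omega$. If $x$ and $x'$ differ at $d$ sites, then $|r(x)-r(x')|\leqslant d/N$. Since $r\geqslant\frac12$,

$$r(x')\langle x,x'\rangle=r(x')(N-2d)\leqslant Nr(x')-d\leqslant Nr(x).$$

So $K$ lies in the half-space $\{y:\langle x,y\rangle\leqslant Nr(x)/2\}$. The point of this half-space nearest to $x/2$ is $r(x)x/2$, which belongs to $K$. Consequently,

$$\mathrm{dist}(A(x),K)=\frac{N-|\Sigma(x)|}{4\sqrt N}.$$

In case (i), apply Lemma 3.4 with $\omega(u)=e^{\beta u}$ and $\beta=\theta/(4\sqrt N)$. In case (ii), apply it with $\omega(u)=\exp\big(\theta u/8-\theta u^2/(16N)\big)$ and $\beta=\theta/16$. $\square$

**Note 3.2** For $\theta\leqslant\theta_0$ and fixed $|S|$ and $\kappa$, the squared distance has polynomial relaxation time when $\theta=O(\sqrt{\ln N/N})$, and Theorem 3.2 shows that this range cannot be enlarged. In example (i) with $N$ even, the critical height is $\sqrt N/4$. An estimate through $e^{\theta h_V}$ is then superpolynomial for every fixed $\theta$, although the chain relaxes in polynomial time by Theorem 3.1.

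**Note 3.3** For $V=\frac12(N-|\Sigma|)$ and $\theta\leqslant2$, Lemma 3.4 gives $\tau_\theta\geqslant e^{-24}Ne^{N\theta^2/24}$. This penalty is a 1-Lipschitz function of $\Sigma/2$, so convexity cannot be dropped even when $m=1$. It is also the maximum of the $2^N$ affine functions $V(x')-\frac12(N-\langle x,x'\rangle)$, each of which changes by one at each flip. Hence the factor $\ln(m+2)$ in Note 3.1 cannot be replaced by a constant.

## 4 Sampling with the hard constraint

### 4.1 The mass of the feasible set

Write $K=\{g\leqslant0\}$, where $g:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz for $\|\cdot\|$. We take $v=g^+$, so that (L) holds, and we add a Slater-type condition.

**(A.3)** There are $s>0$ and $\Lambda>0$ such that $\pi_0(g\circ A\leqslant-s)\geqslant e^{-\Lambda s}$.

The feasible set may be exponentially unlikely under $\pi_0$ while $\Lambda$ stays bounded. For instance, a single configuration with $g(A(x))\leqslant-\gamma N$ and $\pi_0(x)\geqslant e^{-CN}$ gives (A.3) with $\Lambda=C/\gamma$. In convex programming, the ratio of cost to slack at a strictly feasible point bounds the Lagrange multiplier. The next theorem shows that $\Lambda$ plays this role for sampling.

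**Theorem 4.1** *Assume* (A.1)–(A.3). *Let $\theta=2\Lambda$ and $\delta=\theta\sqrt{p-1}$. Then*

$$\pi_\theta(\widetilde\Omega)\geqslant\frac14\exp\Big(-\frac{4\delta^2}{1-\kappa}\Big)=:\alpha_\star .$$

*Proof.* For $r\in\mathbb R$, let $Z(r):=\pi_0\big(e^{-\theta(g\circ A+r)^+}\big)$. Apply Theorem 2.2 in $\mathbb R^{m+1}$, with the statistic $(A,0)$, the convex 1-Lipschitz penalty $(y,r)\mapsto\frac12(g(y)+r)^+$ and the weight $2\theta$. We obtain a concave $h$ with $\ln Z\leqslant h\leqslant\ln Z+\Delta$, where $\Delta:=2\delta^2/(1-\kappa)$.

We have $Z(0)\leqslant1$, and $Z(s)\geqslant e^{-\Lambda s}$ by (A.3). So for $0\leqslant r\leqslant s$,

$$\ln Z(r)\geqslant\Big(1-\frac rs\Big)\ln Z(0)+\frac rs\ln Z(s)-\Delta\geqslant\ln Z(0)-\Lambda r-\Delta.$$

On the other hand, separating the feasible configurations from the others gives $Z(r)\leqslant\pi_0(\widetilde\Omega)+e^{-\theta r}Z(0)$. Therefore

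$$\pi_\theta(\widetilde\Omega)=\frac{\pi_0(\widetilde\Omega)}{Z(0)}\geqslant e^{-\Lambda r-\Delta}-e^{-2\Lambda r}\qquad(0\leqslant r\leqslant s).$$

Let $r_0:=(\Delta+\ln2)/\Lambda$. If $r_0\leqslant s$, the choice $r=r_0$ gives the bound $\frac14e^{-2\Delta}=\alpha_\star$. If $r_0>s$, then $\pi_\theta(\widetilde\Omega)\geqslant\pi_0(\widetilde\Omega)\geqslant e^{-\Lambda s}\geqslant\frac12e^{-\Delta}\geqslant\alpha_\star$. $\square$

### 4.2 Running times

Fix a starting point $x$ and a run length $n$. We run $P_\theta$ from $x$ for $n$ steps and return the final state if it is feasible. Otherwise we start again.

**Corollary 4.1 (Convex constraints)** *Assume* (A.1)–(A.3), *with $\theta$ and $\delta$ as in Theorem 4.1. For every $x\in\Omega$ and $\varepsilon\in(0,1)$, one can choose $n$ so that the output lies in $\widetilde\Omega$, its law is within $\varepsilon$ of $\widetilde\pi$ in variation, and the expected total number of steps is at most*

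$$\frac{c|S|}{1-\kappa}\exp\Big(\frac{c\delta^2}{1-\kappa}\Big)N^{1+c(\delta^{2/3}+\delta^2)}\Big(N+\ln\frac1{\varepsilon\,\pi_0(x)}\Big).$$

*Proof.* Let $\bar\tau$ be the right-hand side of (1.1), and take $n:=\big\lceil\bar\tau\ln\big(1/(\varepsilon\alpha_\star e^{-\theta N}\pi_0(x))\big)\big\rceil$. The oscillation of $V$ is at most $N$, so $\pi_\theta(x)\geqslant e^{-\theta N}\pi_0(x)$. By (3.1), the law of the final state of a run is within $\varepsilon\alpha_\star/2$ of $\pi_\theta$.

By Theorem 4.1, each run succeeds with probability at least $\alpha_\star/2$. Conditioning on $\widetilde\Omega$ multiplies the variation distance by at most $1/\alpha_\star$, and $\pi_\theta(\cdot\,|\widetilde\Omega)=\widetilde\pi$. The expected number of steps is at most $2n/\alpha_\star$, which has the stated form because $\theta\leqslant\delta$. $\square$

**Corollary 4.2 (Linear inequalities)** *Let $L$ be an $m\times N$ matrix with entries in $[-1,1]$, and let $b\in\mathbb R^m$. Suppose that some $z\in[0,1]^N$ satisfies $Lz\leqslant b-\sigma\mathbf 1$, where $\sigma\geqslant\sqrt{2N\ln2m}$. Put*

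$$\Xi:=\frac{\big(1+|z-\frac12\mathbf 1|^2\big)^2}{\sigma^2}\,\ln(m+2).$$

*Then the procedure above, with the largest violation as penalty and a suitable weight, samples the uniform law on $\{x\in\{0,1\}^N:Lx\leqslant b\}$ to within $\varepsilon$. The expected number of steps is at most $N^{c(1+\Xi)}\ln(2/\varepsilon)$. If $\sigma=\gamma N$, then $\Xi\leqslant\gamma^{-2}\ln(m+2)$.*

*Proof.* Take $S=\{0,1\}$, $U=0$ and $p=2\ln(m+2)$. Set $A(x)=Lx/\sqrt e$ and $g(y)=\max_j(y_j-b_j/\sqrt e)$. By the norm comparison in Note 3.1, (A.1) holds and $g$ is 1-Lipschitz.

Let $\rho$ be the product law with mean $z$, and let $E:=\{Lx\leqslant b-\frac\sigma2\mathbf 1\}$. Hoeffding's inequality gives $\rho(E)\geqslant1-me^{-\sigma^2/(2N)}\geqslant\frac12$. Bounding relative entropy by the chi-square divergence at each site gives $\mathrm{KL}(\rho|\pi_0)\leqslant4|z-\frac12\mathbf 1|^2$. From the inequality $\rho(E)\ln(1/\pi_0(E))\leqslant\mathrm{KL}(\rho|\pi_0)+\ln2$, we deduce

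$$\ln(1/\pi_0(E))\leqslant8|z-\tfrac12\mathbf 1|^2+2.$$

Thus (A.3) holds with $s=\sigma/(2\sqrt e)$ and $\Lambda=(8|z-\frac12\mathbf 1|^2+2)/s$. Then $\delta^2\leqslant c\,\Xi$, and Corollary 4.1 applies. The last assertion follows from $1+N/4\leqslant N$. $\square$

**Note 4.1** Each step in Corollary 4.2 costs $O(m)$ arithmetic operations. Suppose that $m$ is polynomial in $N$. A slack proportional to $N$ then gives a quasi-polynomial running time. The running time is polynomial if $|z_i-\frac12|\leqslant(\ln N)^{-1/2}$ for all $i$ and $\sigma$ is of order $N(\ln N)^{-1/2}$. In that regime the feasible set may occupy a fraction of the cube as small as $\exp(-cN/\ln N)$.
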